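# Minimax Edge Estimation without Sparsity for Well-Conditioned Kronecker-Sum Inverse Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kronecker-sum Gaussian model describes a $q\times p$ data matrix through one graph on its $p$ features and another on its $q$ samples. Existing high-dimensional guarantees for this model rely on sparsity. We determine how accurately an edge can be estimated when neither graph is sparse. Suppose that $n$ independent centered matrices are observed, that the inverse covariance has eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge11$, that $nq\ge(1+\varepsilon)p$ for a fixed $\varepsilon>0$, and that $p$ is large. We prove that the minimax mean squared error for an edge of the feature graph has order
$$\min\Big\{1,\ \frac1{nq}+\frac1{n(n-1)p}\Big\}.$$
In this regime one matrix does not permit uniformly consistent estimation, however many samples it contains. Two square matrices give every edge of both graphs at the parametric rate. For $n\ge2$ the rate is attained by an explicit, exactly unbiased estimator with no tuning parameter. It also gives asymptotically valid confidence intervals when $q=o(np^{3/2})$.

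## 1. Introduction

Expression levels measured on related animals, and returns recorded on successive days, are dependent along both axes of the data matrix. The Kronecker-sum model accounts for this with a feature graph $\Theta$ and a sample graph $\Psi$ (Kalaitzis et al., 2013). Its penalized likelihood can now be optimized at large scale, by TeraLasso (Greenewald et al., 2019), EiGLasso (Yoon and Kim, 2021) or DNNLasso (Lin and Zhang, 2024).

The purpose of fitting the model is to learn which edges are present. For independent samples, this needs no sparsity once the samples outnumber the features by a constant factor, because a rescaled inverse sample covariance is unbiased and entrywise accurate. We know of no counterpart for the Kronecker sum. The obstacle is that the expected feature covariance is a nonlinear function of $\Theta$, and this function depends on the unknown $\Psi$. Moreover, with a few square matrices, the number of parameters is comparable to the total number of observations.

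In this paper, we give such a counterpart and prove that its rate is optimal. We assume zero mean, an inverse covariance with eigenvalues in $[1/\kappa,\kappa]$, large $p$, and $nq\ge(1+\varepsilon)p$. Both graphs may be complete.

Our first contribution is the *commutator divergence estimator*, which requires $n\ge2$. Define $N$ by $1/N=1/(nq)+1/(n^2p)$. The estimator is unbiased for every edge, with variance $O(1/N)$. Thresholding it recovers any graph whose edge weights exceed a constant times $\sqrt{\log p/N}$ in magnitude. When $q=o(np^{3/2})$, its studentized entries are asymptotically standard normal.

Our second contribution is a pair of lower bounds, which hold for $\kappa\ge11$. With $n=1$ and $q\ge p$, no test distinguishes an absent edge from an edge of a fixed small size, apart from an exponentially small advantage. For $n\ge2$, no estimator improves on the term $1/(n^2p)$, even as $q\to\infty$.

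Section 2 describes the model and earlier work. Section 3 constructs the estimator, Section 4 analyzes it, and Section 5 proves the lower bounds. Section 6 discusses what remains open.

## 2. Related Work

We observe independent matrices $Y^1,\dots,Y^n\in\mathbb R^{q\times p}$ with
$$\operatorname{vec}(Y^j)\sim\mathcal N\big(0,(\Theta\oplus\Psi)^{-1}\big),\qquad \Theta\oplus\Psi=\Theta\otimes I_q+I_p\otimes\Psi .$$
The symmetric factors belong to
$$\mathcal K_\kappa=\{(\Theta,\Psi):\ \kappa^{-1}I\preceq\Theta\oplus\Psi\preceq\kappa I\}.$$
The pair $(\Theta+cI,\Psi-cI)$ gives the same law for every $c$. Our target is therefore $\Theta^\circ=\Theta-(\operatorname{tr}\Theta/p)I$, which contains all the edges and all differences of diagonal entries.

Two results of Yoon and Kim (2021) are our starting point. First, their formula for the gradient of the likelihood shows that $S=\sum_jY^{jT}Y^j$ satisfies
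$$\mathbb E S=n\sum_{k=1}^q(\Theta+\psi_kI)^{-1},\tag{1}$$
where the $\psi_k$ are the eigenvalues of $\Psi$. Second, the null space of their Hessian consists only of the shifts $(cI,-cI)$. We study a data-dependent quadratic form from which $\Psi$ has been eliminated. It has extra null directions when $n=1$, and the main step of our upper bound is to show that a second matrix removes them with a uniform margin.

The Frobenius and operator norm bounds of Greenewald et al. (2019) assume $n\min(p,q)^2\gtrsim(s+pq)\log(pq)$, where $s$ counts the nonzero off-diagonal entries of $\Theta\oplus\Psi$. For dense factors with $p=q$, this requires $n\gtrsim p\log p$. Zhou and Greenewald (2023) sharpen the rates for sparse factors. Edgewise inference has been developed under sparsity for independent samples (Ren et al., 2015; Janková and van de Geer, 2015) and for Kronecker products (Chen and Liu, 2019).

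The closest work without sparsity is that of Franks et al. (2021), on the Kronecker *product*. Up to logarithms, they find the effective sample size $n\min(q,np)$ for one factor in operator norm. This is the order of our $N$. Their upper bound discards surplus rows, which preserves a Kronecker product but does not preserve a Kronecker-sum inverse covariance.

Several of our tools have precedents. Estimating a natural parameter by the divergence of a normalized vector field is the idea of Rugh's (1997) temperature formula and of Malliavin integration by parts (Nualart, 2006). Our quadratic form is that of score matching on an orbit of the orthogonal group; compare Mardia et al. (2016). Proving a matrix spectral gap through Cheeger's inequality follows Hastings (2007), and combining this with nets of projections follows Franks and Moitra (2020) and Franks et al. (2021).

## 3. The Commutator Divergence Estimator

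We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Matrix spaces carry the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$, and we use the same two norms for linear maps between them. Let $[A,B]=AB-BA$, and let $\mathbb S_0^p$ be the space of symmetric traceless $p\times p$ matrices.

Throughout Sections 3 and 4, we fix $\kappa\ge1$ and $\varepsilon\in(0,1/2]$ and assume
$$(\Theta,\Psi)\in\mathcal K_\kappa,\qquad n\ge2,\qquad nq\ge(1+\varepsilon)p,\qquad p\ge p_0.\tag{2}$$
The positive constants $p_0,c,C$ depend only on $\kappa$ and $\varepsilon$. Set
$$a=q+np,\qquad \gamma=n^2pq,\qquad N=\gamma/a.$$
Under (2), we have $N\ge p/2$ and $ap\le2\gamma$.

### 3.1 Removing the Sample Graph

Let $X=[Y^1,\dots,Y^n]\in\mathbb R^{q\times np}$ and $G=X^TX$. For a $p\times p$ matrix $P$, write $\tilde P=I_n\otimes P$. The density of $X$ is proportional to $\exp(-\langle X,\Omega X\rangle/2)$, where
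$$\Omega H=H\tilde\Theta+\Psi H .$$
The operator $\Omega$ has spectrum in $[1/\kappa,\kappa]$.

Define a map $J$ from $\mathbb S_0^p$ to antisymmetric $np\times np$ matrices, and its Gram operator, by
$$JP=[G,\tilde P],\qquad \Gamma=J^*J .$$
When $\Gamma$ is invertible, each $A\in\mathbb S_0^p$ defines a vector field on the data space,
$$F_A(X)=2X\,(J\Gamma^{-1}A).$$
The estimator $\hat\Theta\in\mathbb S_0^p$ is defined by
$$\langle\hat\Theta,A\rangle=\operatorname{div}F_A(X)\qquad\text{for all }A\in\mathbb S_0^p.\tag{3}$$
The following identity is the reason for this choice.

**Lemma 1.** *If $\Gamma$ is invertible, then for all symmetric $P\in\mathbb R^{p\times p}$ and $Q\in\mathbb R^{q\times q}$,*
$$\langle X\tilde P+QX,\ F_A(X)\rangle=\langle P,A\rangle .$$
*In particular, $\langle\Omega X,F_A(X)\rangle=\langle\Theta,A\rangle$ does not depend on $X$ or $\Psi$.*

**Proof.** The matrix $B=J\Gamma^{-1}A$ is antisymmetric, so $\operatorname{tr}(X^TQXB)=0$. Antisymmetry also gives
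$$2\operatorname{tr}(\tilde PGB)=\langle[G,\tilde P],B\rangle=\langle P^\circ,J^*B\rangle=\langle P,A\rangle.\qquad∎$$

### 3.2 Computation

For $W,H\in\mathbb R^{q\times np}$, define $J_{W,H}P=[W^TH+H^TW,\tilde P]$. The derivative of $J$ in direction $H$ is $J_{X,H}$.

**Lemma 2.** *Suppose that $\Gamma$ is invertible. For $Z\in\mathbb R^{q\times np}$, put $\Lambda=X^TZ-Z^TX$ and*
$$U=\Gamma^{-1}J^*\Lambda,\qquad \hat\Theta_Z=\Gamma^{-1}\big\{J_{X,Z}^*(\Lambda-JU)-J^*J_{X,Z}U\big\}.$$
*Then $\langle\hat\Theta_Z,A\rangle=\langle Z,DF_A[Z]\rangle$.*

**Proof.** We have $\langle Z,F_A(X)\rangle=\langle\Gamma^{-1}J^*\Lambda,A\rangle$. Replacing $X$ by $X+tZ$ leaves $\Lambda$ unchanged. Differentiate at $t=0$. ∎

Thus $\hat\Theta$ is the sum of $\hat\Theta_Z$ over an orthonormal basis, and it is computable in polynomial time. A cheaper choice is to draw a single standard Gaussian $Z$ independently of $X$. We call the resulting $\hat\Theta_Z$ the *one-probe estimator*. It needs two linear solves and no eigendecomposition.

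### 3.3 The Spectral Gap

If $n=1$, every $P$ commuting with $G$ lies in the kernel of $J$, so the kernel has dimension at least $p-1$. Under (2), in contrast, $\Gamma$ is bounded below by a multiple of $\gamma$ with high probability. Define
$$L(X)=\max\Big\{1,\ \frac{\|X\|^2}{a},\ \frac{\|S\|}{nq},\ \frac{\gamma}{\lambda_{\min}(\Gamma)}\Big\}.$$

We use four standard facts.

- **(F1)** A centered Gaussian $d_1\times d_2$ matrix with covariance at most $vI$ has norm above $\sqrt v(\sqrt{d_1}+\sqrt{d_2}+x)$ with probability at most $e^{-x^2/2}$.
- **(F2)** A Gaussian vector $z\in\mathbb R^m$ with any mean and covariance at least $I$ satisfies $\mathbb P(|z|^2\le xm)\le(ex)^{m/2}$.
- **(F3)** Let $w_{ij}\ge0$ be symmetric weights on $p$ vertices, with row sums at most $\Delta$. If every set of $r\le p/2$ vertices has cut weight at least $hr$, then $\sum_{i,j}w_{ij}(x_i-x_j)^2\ge(h^2/\Delta)\sum_ix_i^2$ whenever $\sum_i x_i=0$ (Sinclair and Jerrum, 1989).
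- **(F4)** For $0<x\le1$, the rank-$r$ orthogonal projections of $\mathbb R^p$ have an $x$-net in operator norm of size at most $(C/x)^{r(p-r)}$ (Szarek, 1982).

**Theorem 3.** *Under (2), $\mathbb P(L>u)\le(C/u)^{cp}$ for all $u\ge C$.*

**Proof.** Multiplying $X$ by $\sqrt\kappa$, we may assume that its covariance lies between $I$ and $\kappa^2I$. Let $u$ exceed a large constant. We first choose a symmetric matrix $M$ and an event $\mathcal E$.

*Case 1: $q\le2np$.* Take $M=G$ and $\mathcal E=\{\|X\|^2\le ua,\ \|S\|\le unq\}$.

*Case 2: $q>2np$.* Split $X=[X_1,X_2]$ into $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$ replicates. Obtain $M$ from $G$ by setting the blocks $X_1^TX_1$ and $X_2^TX_2$ to zero. Add to $\mathcal E$ the conditions
$$\|X_1\|^2\le uq,\qquad \sigma_{\min}(X_1)^2\ge q/u,\qquad \|X_1^TX_2\|^2\le u^2npq .$$

By (F1), the upper bounds fail with total probability at most $Ce^{-cup}$; for the last one, condition on $X_1$. For the lower bound, take a $1/u$-net of the unit sphere in dimension $n_1p<q/4$. If $\|X_1\|^2\le uq$ and the lower bound fails, some net point $v$ has $|X_1v|^2\le4q/u$. By (F2), this has probability at most $(3u)^{q/4}(4e/u)^{q/2}$. Hence $\mathbb P(\mathcal E^c)\le(C/u)^{cp}$ in both cases.

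In both cases $\|JP\|_F\ge\|[M,\tilde P]\|_F$, because $\tilde P$ is block diagonal. On $\mathcal E$, every unit vector $v$ satisfies
$$\|M(I_n\otimes v)\|_F^2\le\Delta:=3u^2\gamma.\tag{4}$$
Indeed, the left side is at most $\|X\|^2\|S\|$ in Case 1 and at most $n\|M\|^2$ in Case 2.

For a projection $E$ of rank $1\le r\le p/2$, set
$$\operatorname{cut}(E)=\|\tilde EM(I-\tilde E)\|_F^2=\tfrac12\|[M,\tilde E]\|_F^2 .$$
Appendix A proves that, for each fixed $E$ and each $\eta>0$,
$$\mathbb P\big(\mathcal E\cap\{\operatorname{cut}(E)\le\eta^2\gamma r\}\big)\le(Cu\eta)^{(1+\varepsilon/2)r(p-r)}.\tag{5}$$
The essential point is that this exponent exceeds the one in (F4).

By (4), $\sqrt{\operatorname{cut}}$ is $\sqrt{2\Delta}$-Lipschitz in Frobenius norm. Take $\eta=u^{-10/\varepsilon}$ and nets of mesh $\eta/(8u)$. Moving from $E$ to a nearest net point changes $\sqrt{\operatorname{cut}}$ by at most $\eta\sqrt{\gamma r}/2$. The union bound over all the nets is
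$$\sum_{1\le r\le p/2}\big[(Cu/\eta)(Cu\eta)^{1+\varepsilon/2}\big]^{r(p-r)}\le\sum_{r\ge1}u^{-rp}\le2u^{-p}.$$
On $\mathcal E$, outside this exceptional event, every such $E$ has $\operatorname{cut}(E)\ge\eta^2\gamma r/4$.

Now let $P\in\mathbb S_0^p$ have eigenpairs $(x_i,v_i)$, and put
$$w_{ij}=\|(I_n\otimes v_i)^TM(I_n\otimes v_j)\|_F^2 .$$
These weights have row sums at most $\Delta$, and their cut weights are values of $\operatorname{cut}$. By (F3),
$$\|JP\|_F^2\ge\sum_{i,j}w_{ij}(x_i-x_j)^2\ge\frac{\eta^4\gamma}{48u^2}\|P\|_F^2 .$$
Thus $L\le48u^{2+40/\varepsilon}$ except with probability $(C/u)^{cp}$. Renaming the constants proves the theorem. ∎

In particular, $\mathbb P(L\ge L_0)\le e^{-cp}$ for a constant $L_0$, and any fixed moment of $L$ is bounded once $p_0$ is large enough.

The condition number of $\Gamma$ is at most $4L^3(1+q/(np))$. For bounded $n$ and $p\asymp q$, conjugate gradients therefore performs each solve in Lemma 2 to relative accuracy $\eta$ with $O(\log(1/\eta))$ matrix products of dimension $O(p)$, except with probability $e^{-cp}$.

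## 4. Convergence Analysis

Fix $A\in\mathbb S_0^p$ with $\|A\|_F=1$. Write
$$F=F_A,\qquad g=\langle\hat\Theta,A\rangle=\operatorname{div}F,\qquad \theta=\langle\Theta,A\rangle.$$
The edge $(i,j)$ corresponds to $A=(e_ie_j^T+e_je_i^T)/\sqrt2$. In this section, $x\lesssim y$ means $x\le CL^{k}y$ for an absolute constant $k$.

### 4.1 Properties of the Vector Field

Although $DF$ acts on a space of dimension $npq$, its Frobenius norm obeys the same bound as $F$.

**Lemma 4.** *Wherever $L$ is finite,*
$$\|F\|_F+\|DF\|_F\lesssim N^{-1/2},\qquad \|DF\|\lesssim N^{-1},\qquad \sup_{\|H'\|_F=1}\|D^2F[H',\cdot]\|_F\lesssim(Np)^{-1/2}.$$
*Moreover, $F$ is $(C/N)$-Lipschitz on the open set $\mathcal G=\{L<L_0\}$.*

**Proof.** Put $R=\Gamma^{-1}J^*$, $\Pi=JR$, $B=R^*A$ and $P=RR^*A$. Then $\Pi$ is an orthogonal projection, $B=JP$ and $F=2XB$. We have
$$\|R\|+\|B\|_F\lesssim\gamma^{-1/2},\qquad \|P\|_F\lesssim\gamma^{-1},\qquad \|B\|\le2\|G\|\|P\|\lesssim N^{-1}.$$
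This bounds $F$. Differentiation gives
$$\tfrac12DF[H]=HB+X\big\{(I-\Pi)J_{X,H}P\big\}-X\big\{R^*J_{X,H}^*B\big\}.\tag{6}$$

For $W=[W^1,\dots,W^n]$, let $S_W=\sum_jW^{jT}W^j$. With sums over an orthonormal basis of directions $H$, we claim that
$$\|J_{W,H}\|\le4\|W\|\|H\|_F,\tag{7}$$
$$\sum_H\|J_{W,H}P\|_F^2\le16np\|S_W\|\|P\|_F^2,\qquad \sum_H\|J_{W,H}^*B\|_F^2\le16p\|W\|^2\|B\|_F^2.\tag{8}$$
Inequality (7) is immediate. The four terms of $J_{W,H}P$ are, up to sign and transposition, $W^TH\tilde P$ and $H^TW\tilde P$. Their summed squared norms are $n\|W\|_F^2\|P\|_F^2$ and $np\|W\tilde P\|_F^2$, which proves the first part of (8).

For the second part, let $E$ range over an orthonormal basis of $\mathbb S_0^p$. Then $\langle J_{W,H}E,B\rangle=2\langle H,W[B,\tilde E]\rangle$. Square this, sum over $H$ and $E$, and use $\sum_EE^2\preceq pI$.

For $W=X$, both coefficients in (8) are $\lesssim\gamma$, because $ap\le2\gamma$. As maps of $H$, the last two terms of (6) therefore have Frobenius norm $\lesssim\sqrt{a/\gamma}$. The first has Frobenius norm $\sqrt q\|B\|_F\lesssim\sqrt{a/\gamma}$. By (7) and the bound on $\|B\|$, all three have operator norm $\lesssim a/\gamma$.

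For the second derivative, we use the pseudoinverse identities (Wedin, 1973)
$$R'-R=-R'(J'-J)R+R'R'^*(J'-J)^*(I-\Pi),\tag{9}$$
$$\dot\Pi=(I-\Pi)\dot JR+\{(I-\Pi)\dot JR\}^*.$$
Here $R',J'$ are evaluated at a second point $X'$, and a dot denotes a derivative. Along a unit direction $H'$, these identities and (7) give $\|\dot R\|\lesssim\gamma^{-1/2}N^{-1/2}$ and $\|\dot\Pi\|\lesssim N^{-1/2}$.

Apply the product rule to (6). Each resulting term satisfies the preceding Frobenius bound with an extra factor $p^{-1/2}$:

- Differentiating $R$ or $\Pi$, including the copies of $R$ in $B$ and $P$, gains $N^{-1/2}\le\sqrt{2/p}$.
- Differentiating a leading $X$ replaces $\sqrt a$ by $\|H'\|\le1\le\sqrt{a/p}$.
- Differentiating $J_{X,H}$ gives $J_{H',H}$, whose coefficients in (8) are at most $16np\le16\gamma/p$.

Finally, let $X,X'\in\mathcal G$. Since $J'-J=J_{(X+X')/2,\,X'-X}$, equations (7) and (9) give $\|B'-B\|_F\le C\sqrt a\,\|X'-X\|_F/\gamma$. Together with $\|B\|\le C/N$ and $\|X'\|\le C\sqrt a$, this proves the Lipschitz bound. ∎

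For a vector field $U$, let $\delta(U)=\langle\Omega X,U\rangle-\operatorname{div}U$. Gaussian integration by parts states that
$$\mathbb E[f\,\delta(U)]=\mathbb E\langle\nabla f,U\rangle,\qquad \mathbb E\,\delta(U)^2=\mathbb E\langle U,\Omega U\rangle+\mathbb E\operatorname{tr}\{(DU)^2\}\tag{10}$$
for $f$ and $U$ in the Gaussian Sobolev space $W^{1,2}$ (Nualart, 2006, Section 1.3).

The singularities of $F$ contribute no boundary term. To see this, replace $\Gamma$ by $\Gamma+\eta I$. The resulting smooth fields and their first three derivatives converge almost surely as $\eta\downarrow0$. Uniformly in $\eta$, they are bounded by a fixed power of $L$ times a dimension-dependent constant. Theorem 3 and dominated convergence give $F\in W^{3,8}$, which justifies every use of (10) below.

### 4.2 Error Bounds and Graph Recovery

**Theorem 5.** *Under (2), $\mathbb E\hat\Theta=\Theta^\circ$ and $\operatorname{Var}(g)\le C/N$. For all $x>0$,*
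$$\mathbb P(|g-\theta|>x)\le4e^{-cN\min(x^2,x)}+e^{-cp}.$$
*With probability at least $1-p^{-10}$,*
$$\max_{i,j}|\hat\Theta_{ij}-\Theta^\circ_{ij}|\le\lambda:=C\sqrt{\log p/N}.$$
*On this event, keeping the off-diagonal entries above $\lambda$ in magnitude recovers the signed graph, provided every edge has magnitude above $2\lambda$. The same statements hold for the one-probe estimator.*

**Proof.** Lemma 1 gives the exact identity
$$g-\theta=-\delta(F).\tag{11}$$
The mean and variance now follow from (10), Lemma 4 and the moment bounds for $L$.

For the tail bound, let $|t|\le cN$. By Lemma 4, the map $X\mapsto X+tF(X)$ is injective on $\mathcal G$, and $\|tDF\|\le1/2$ there. Its image has probability at most one. Changing variables and using Lemma 1, we get
$$1\ge\mathbb E\Big[1_{\mathcal G}\exp\Big(-t\theta-\frac{t^2}2\langle F,\Omega F\rangle\Big)\det(I+tDF)\Big].$$
The power series of the logarithm gives $\log\det(I+tDF)\ge tg-t^2\|DF\|_F^2$. Consequently
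$$\mathbb E\big[1_{\mathcal G}e^{t(g-\theta)}\big]\le e^{Ct^2/N}.$$
Chernoff's inequality proves the tail bound. A union bound over the entries proves the maximum bound, and graph recovery follows.

Given $X$, the one-probe statistic $\langle Z,DF[Z]\rangle$ has mean $g$ and variance at most $2\|DF\|_F^2$. On $\mathcal G$, Bernstein's inequality for Gaussian quadratic forms bounds the probability that it differs from $g$ by more than $x$ by $2e^{-cN\min(x^2,x)}$. This proves the last assertion. ∎

Transposing the data gives the same result for $\Psi$ when $np\ge(1+\varepsilon)q$ and $q\ge p_0$. Two large matrices therefore suffice for both graphs whenever $(1+\varepsilon)/2\le q/p\le2/(1+\varepsilon)$.

### 4.3 Confidence Intervals

Let $\sigma^2=\operatorname{Var}(g)$, and define
$$\hat V=-\langle F,\nabla g\rangle .$$
This statistic depends only on the data and $A$.

**Theorem 6.** *Under (2), $\mathbb E\hat V=\sigma^2\ge1/(\kappa^2nq)$, and*
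$$d_{\rm TV}\Big(\frac{g-\theta}{\sigma},\,\mathcal N(0,1)\Big)+\mathbb E\Big|\frac{\hat V}{\sigma^2}-1\Big|\le\frac C{\sqrt p}\Big(1+\frac q{np}\Big).$$
*If $p\to\infty$ and $q=o(np^{3/2})$, the coverage of $g\pm z_{1-\alpha/2}|\hat V|^{1/2}$ therefore tends to $1-\alpha$, uniformly over $\mathcal K_\kappa$.*

**Proof.** By (10) and (11), every continuously differentiable $f$ with bounded derivative satisfies
$$\mathbb E[(g-\theta)f(g)]=\mathbb E[\hat Vf'(g)].$$
In particular $\mathbb E\hat V=\sigma^2$. By Stein's method, this identity bounds the total variation distance by $2\,\mathbb E|\hat V/\sigma^2-1|$ (see Chatterjee, 2009). It remains to show that $\hat V$ concentrates and to bound $\sigma^2$ from below.

Let $U=DF[F]$. Differentiating the constant $\langle\Omega X,F\rangle$ along $F$ gives $\langle\Omega X,U\rangle=-\langle F,\Omega F\rangle$. Also $\operatorname{div}U=\operatorname{tr}\{(DF)^2\}-\hat V$. Therefore
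$$\hat V=V+\delta(U),\qquad V=\langle F,\Omega F\rangle+\operatorname{tr}\{(DF)^2\}.$$
Since $DU=D^2F[F,\cdot]+(DF)^2$, Lemma 4 gives
$$\|U\|_F+\|DU\|_F+\|\nabla V\|_F\lesssim\frac1{N\sqrt p}.$$
Apply (10) to $U$ and the Gaussian Poincaré inequality to $V$. This yields $\mathbb E|\hat V-\sigma^2|\le C/(N\sqrt p)$.

The gradient of $\operatorname{tr}(AS)$ is $2X\tilde A$. Lemma 1 and (10) thus give $\operatorname{Cov}(g,\operatorname{tr}AS)=-2$, while the Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}AS)\le4\kappa^2nq$. By Cauchy–Schwarz, $\sigma^2\ge1/(\kappa^2nq)$. Since $nq/N=1+q/(np)$, the result follows. ∎

## 5. Lower Bounds

Both bounds use priors whose density contains the factor $\det(\Theta\oplus\Psi)^{-n/2}$. This factor cancels the normalizing constant of the likelihood, so the mixture laws can be computed. The constants in Sections 5.1 and 5.2 are absolute.

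### 5.1 One Matrix

For a single matrix, $\|Y^TY\|_F=\|YY^T\|_F$. This identity allows a random perturbation to be moved from one graph to the other with almost no change in the law of the data.

**Theorem 7.** *There are $b,c,C>0$ such that, if $n=1$ and $q\ge p\ge3$, every test $\phi$ with values in $[0,1]$ satisfies*
$$\sup_{\mathcal K_3:\ \Theta_{12}=0}\mathbb E\phi+\sup_{\mathcal K_3:\ \Theta_{12}\le-b}\mathbb E(1-\phi)\ge1-Ce^{-cq}.$$

**Proof.** Let
$$\Theta_0=I_p+\tfrac14\{(e_1+e_2)e_3^T+e_3(e_1+e_2)^T\},\qquad\Psi_0=I_q.$$
Then $[\Theta_0]_{12}=0$, whereas $[(\Theta_0+I)^{-1}]_{12}=1/124$. Fix $r=10^{-3}$ and $\tau=10^{-8}$. Let $\nu_d$ be the law on symmetric $d\times d$ matrices with density proportional to $\exp(-q\|H\|_F^2/(2\tau))$. For $d\le q$, Gaussian concentration gives $\nu_d(\|H\|>3\sqrt\tau)\le2e^{-q}$.

Prior 0 draws $(\Theta_0,\Psi_0+H)$, and prior 1 draws $(\Theta_0+H,\Psi_0)$. With respect to $\nu_q$ and $\nu_p$, respectively, $H$ has density proportional to
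$$1\{\|H\|\le r\}\det(\Theta\oplus\Psi)^{-1/2}.$$
Under both priors, $\Theta\oplus\Psi$ has spectrum in $[1.5,2.5]$.

Write $T_0=YY^T$ and $T_1=Y^TY$, and let $\varphi$ be the density of $Y$ at $(\Theta_0,\Psi_0)$. Completing the square in $H$ shows that the mixture density under prior $i$ is proportional to
$$\varphi(Y)\exp\Big(\frac{\tau\|T_i\|_F^2}{8q}\Big)\chi_i(Y),\qquad \chi_i(Y)=\mathbb P_{H'}\Big(\Big\|H'-\frac{\tau T_i}{2q}\Big\|\le r\Big),$$
where $H'$ has law $\nu_q$ or $\nu_p$. The first two factors do not depend on $i$.

By (F1), the event $\mathcal A=\{\|Y\|^2\le9q\}$ has probability at least $1-e^{-q/2}$ under each mixture. On $\mathcal A$, both $\chi_i$ lie in $[1-2e^{-q},1]$. The two laws conditioned on $\mathcal A$ thus have density ratio $1+O(e^{-q})$, and the mixtures are within $Ce^{-cq}$ in total variation.

Under prior 0, $\Theta_{12}=0$. Under prior 1, given $H$, the rows of $Y$ are independent, and the $(1,2)$ entry of their covariance is at least $1/124-r>1/150$. Hence $[T_1]_{12}\ge q/200$ except with probability $Ce^{-cq}$.

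Given $Y\in\mathcal A$, the matrix $H$ is distributed as $H'-\tau T_1/(2q)$ conditioned on an event of probability at least $1/2$. The entry $H'_{12}$ has variance $\tau/(2q)$. It follows that $\Theta_{12}=H_{12}\le-\tau/800$ with prior probability at least $1-Ce^{-cq}$. Take $b=\tau/800$ and average the two testing errors over the priors. ∎

### 5.2 Many Samples

We next move one isolated eigenvalue of $\Theta$ and compensate through the spectrum of $\Psi$. The compensation must be nearly invisible at the other eigenvalues. The following lemma, proved in Appendix B, makes this possible.

**Lemma 8.** *There is $w\in(0,1/100)$ with the following property. Put $I_j=[j-3w,j+3w]$ for $j=1,2$. For large $p$, there is an integer $2\le K\le\log p$ such that, for every $0<\tau\le p^{-1/3}$, there are polynomials $\pi_0,\pi_1$ of degree $K$, with positive leading coefficients and all roots in $[-2,-1]$, for which $h=\log(\pi_0/\pi_1)$ satisfies*
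$$|h'-\tau1_{I_2}|+|h''|\le C\tau/p\qquad\text{on }I_1\cup I_2 .$$

**Theorem 9.** *There are $c,C_0>0$ such that, for large $p$, all $n\ge1$ and all $q\ge C_0np$, every estimator $T$ satisfies*
$$\sup_{\mathcal K_{11}}\mathbb P\Big(|T-\Theta_{12}|\ge\frac c{n\sqrt p}\Big)\ge\frac14 .$$

**Proof.** Let $t_0=c_0/(n\sqrt p)$, with $c_0\le1$ to be chosen. Put $k=\lfloor wq/K\rfloor$ and apply Lemma 8 with $\tau=t_0q/k$, which is at most $p^{-1/3}$ for large $p$. The function $f=(k/q)h'$ satisfies
$$|f-t_01_{I_2}|+|f'|\le Ct_0/p\ \text{ on }I_1\cup I_2,\qquad |f|\le w\ \text{ on }[0,\infty).\tag{12}$$
The last bound holds because $0\le\pi_i'/\pi_i\le K$ on $[0,\infty)$.

*The priors.* Let $E$ be the projection onto $e_1+e_2$, and set
$$\Theta_0=I-E/2,\qquad \Theta_1=\Theta_0+tE+sI,$$
where $|t|,|s|\le2t_0$ are chosen below. For large $p$, both spectra lie in $[0.4,1.1]$. Let $-b_{i1},\dots,-b_{iK}$ be the roots of $\pi_i$. Prior $i$ fixes $\Theta=\Theta_i$ and draws
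$$\Psi=\sum_{l=1}^K\frac{U_lU_l^T}{qb_{il}},\qquad U_l\in\mathbb R^{q\times k},$$
where $(U_l)$ has density proportional to $\det(\Theta_i\oplus\Psi)^{-n/2}\exp(-\sum_l\|U_l\|_F^2/2)$.

Given $X$, the matrix $[U_1,\dots,U_K]$ is centered Gaussian with covariance at most $I$. By (F1), $\|\Psi\|\le9$ except with probability $e^{-q/2}$. Each prior therefore gives $\mathcal K_{11}$ mass at least $1-e^{-q/2}$.

*The mixtures.* Integrating out the $U_l$ shows that the mixture law $\mu_i$ has density proportional to $e^{-\Phi_i}$, where
$$\Phi_i(X)=\tfrac12\operatorname{tr}(G\tilde\Theta_i)+\tfrac k2\log\det\pi_i(G/q).$$
For $b\ge1$ and $M=bI+G/q$, the second derivative of $\log\det M$ in direction $H$ is at least
$$-q^{-2}\|M^{-1/2}(X^TH+H^TX)M^{-1/2}\|_F^2\ge-4\|H\|_F^2/q .$$
Thus $\nabla^2\Phi_i\succeq(0.4-2w)I\succeq I/4$. By the criterion of Bakry and Émery (1985), $\mu_0$ has Poincaré constant at most 4, and the logarithmic Sobolev inequality for $\mu_1$ gives
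$$\operatorname{KL}(\mu_0\|\mu_1)\le2\,\mathbb E_0\|\nabla(\Phi_1-\Phi_0)\|_F^2=2\,\mathbb E_0\big\|X\{t\tilde E+sI-f(G/q)\}\big\|_F^2.\tag{13}$$

*The spectrum under prior 0.* The matrix $\Psi$ is positive semidefinite, with rank at most $wq$. As in (1),
$$\mathbb E[G/q\mid\Psi]=m_2\tilde E+m_1(I-\tilde E),\qquad m_j\in[j(1-w),j].$$
Let $\xi$ be the operator norm distance of $G/q$ from this matrix. Given $\Psi$, rotating the rows of $X$ into its eigenbasis makes them independent, with covariances at most $2I$. Bernstein's inequality on a net of the sphere gives, for large $C_0$,
$$\mathbb E\xi^2\le Cnp/q,\qquad \mathbb P(\xi>w)\le2e^{-cq}.$$
On $\mathcal A=\{\xi\le w\}$, exactly $n$ eigenvalues of $G/q$ lie in $I_2$, and the rest lie in $I_1$. Let $\hat E$ be the spectral projection for $I_2$. The Davis–Kahan theorem gives $\|\hat E-\tilde E\|_F^2\le Cn\xi^2$ on $\mathcal A$.

Let $x_1\in I_1$ and $x_2\in I_2$ be medians, under $\mu_0$, of the smallest and largest eigenvalues of $G/q$. On $\mathcal A$, let $\zeta$ be the largest distance from an eigenvalue in $I_j$ to $x_j$, over $j=1,2$. Each cluster has diameter at most $2\xi$. The extreme singular values of $X$ are 1-Lipschitz, so their mean squared distances from their medians are at most 8. Hence $\mathbb E[1_{\mathcal A}\zeta^2]\le Cnp/q$.

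*The comparison.* Choose $s=f(x_1)$ and $t=f(x_2)-f(x_1)$. This is legitimate because $\mu_0$ does not depend on $s$ or $t$. By (12), $|s|\le t_0$ and $t_0/2\le t\le2t_0$.

On $\mathcal A$, the eigenvalues of $t\hat E+sI-f(G/q)$ have the form $f(x_j)-f(x)$ with $x\in I_j$ and $|x-x_j|\le\zeta$. They are therefore at most $Ct_0\zeta/p$ in magnitude. Since $\|X\|^2\le3q$ on $\mathcal A$, this event contributes to (13) at most
$$Cqt_0^2\,\mathbb E\big[1_{\mathcal A}(n\xi^2+n\zeta^2/p)\big]\le Ct_0^2n^2p=Cc_0^2 .$$
The complement contributes at most $2\,\mathbb E[1_{\mathcal A^c}\|X\|_F^2]\le Cq^2e^{-cq}$. For small $c_0$ and large $p$, the divergence is at most $1/8$. Pinsker's inequality then gives $d_{\rm TV}(\mu_0,\mu_1)\le1/4$.

The two values of $\Theta_{12}$ differ by $t/2\ge t_0/4$. Under one of the mixtures, $T$ consequently errs by at least $t_0/8$ with probability at least $3/8$. Removing the prior mass outside $\mathcal K_{11}$ completes the proof. ∎

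### 5.3 The Minimax Rate

**Theorem 10.** *Fix $\kappa\ge11$ and $\varepsilon\in(0,1/2]$. For all $n\ge1$, $p\ge p_0(\kappa,\varepsilon)$ and $q$ with $nq\ge(1+\varepsilon)p$,*
$$\inf_T\ \sup_{\mathcal K_\kappa}\ \mathbb E(T-\Theta_{12})^2\ \asymp\ \min\Big\{1,\ \frac1{nq}+\frac1{n(n-1)p}\Big\},$$
*where $1/0=\infty$ and the implied constants depend only on $\kappa$ and $\varepsilon$.*

**Proof.** For $n=1$, the estimator $T=0$ has risk at most $\kappa^2$. Theorem 7, applied to the test $1\{T<-b/2\}$, gives a constant lower bound.

For $n\ge2$, we have $n(n-1)\asymp n^2$, and Theorem 5 gives the upper bound. For the lower bound, fix $\Psi=I$ and compare $\Theta=I$ with $\Theta=I+t(e_1e_2^T+e_2e_1^T)$, where $t=1/(2\sqrt{nq})$. The Kullback–Leibler divergence is $-\frac{nq}2\log(1-t^2/4)\le1/16$, so the risk is at least $c/(nq)$. This suffices if $q<C_0np$. Otherwise, Theorem 9 supplies the bound $c/(n^2p)$. ∎

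## 6. Conclusion

We found the minimax rate for an edge of a well-conditioned Kronecker-sum model without sparsity, for large $p$ and $nq\ge(1+\varepsilon)p$. The rate has two consequences for study design in this regime. With one matrix, conclusions about small edges must rest on a structural assumption. With two or more, no such assumption is needed, but adding samples improves the worst-case rate only until $q$ is of order $np$.

Several questions remain. We have not treated $nq\le p$, unknown means, or the scalar $\operatorname{tr}(\Theta\oplus\Psi)$, which is the only part of the inverse covariance not determined by $\Theta^\circ$ and $\Psi^\circ$. Our normal approximation requires $q=o(np^{3/2})$. The constants are not optimized and we report no experiments, so the performance of the estimator in moderate dimensions remains to be measured.

## Appendix A. The Small-Ball Bound

We prove (5). Recall that $X$ has covariance at least $I$. It suffices to obtain the bound $(Cu\eta)^d$ for some $d\ge(1+\varepsilon/2)r(p-r)$, because (5) is trivial when $Cu\eta>1$.

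### A1. The Case $q\le2np$

Put $\alpha=nr$ and $\beta=n(p-r)\ge\alpha$. In a basis adapted to $E$, the matrix $X$ splits into $U\in\mathbb R^{q\times\alpha}$ and $W\in\mathbb R^{q\times\beta}$, and $\operatorname{cut}(E)=\|U^TW\|_F^2$.

Write $(U,W)$ as a standard Gaussian matrix plus an independent Gaussian shift, and condition on the shift. Let $\rho_i$ be the distance of row $i$ of $W$ from the span of the preceding rows. Integrating over $U$ gives, for $s>0$,
$$\mathbb E e^{-s\operatorname{cut}(E)/2}\le\mathbb E\det(I+sWW^T)^{-\alpha/2}\le\mathbb E\prod_{i=1}^{\ell}(1+s\rho_i^2)^{-\alpha/2},$$
where $\ell=\min(q,\lceil3\beta/4\rceil)$. The second inequality follows by applying Gram–Schmidt to the rows of $[I,\sqrt sW]$.

For $i\le\ell$, set
$$m_i=\beta-i+1\ge\beta/4,\qquad d_i=\frac{1+\varepsilon/2}{1+\varepsilon}\min(\alpha,m_i),\qquad d=\sum_{i\le\ell}d_i .$$
Given the earlier rows, (F2) yields $\mathbb P(\rho_i^2\le xm_i)\le(ex)^{m_i/2}$. Integrating this bound shows that
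$$\mathbb E(\rho_i^2/m_i)^{-d_i/2}\le e^{d_i/2}\frac{m_i}{m_i-d_i}\le C^{d_i/2}.$$
Since $(1+s\rho_i^2)^{-\alpha/2}\le(s\rho_i^2)^{-d_i/2}$, successive conditioning gives
$$\mathbb E e^{-s\operatorname{cut}(E)/2}\le\{C/(s\beta)\}^{d/2}.$$

Because $q\le4\beta$, we have $d\ge cq\alpha$. Also $\gamma r=q\alpha(\alpha+\beta)\le2q\alpha\beta$. Markov's inequality with $s=1/(\eta^2\beta)$ therefore gives
$$\mathbb P(\operatorname{cut}(E)\le\eta^2\gamma r)\le e^{q\alpha}(C\eta^2)^{d/2}\le(C'\eta)^d .$$

To bound $d$ from below, let $\vartheta=(1+\varepsilon)/n^2$ and $x_0=\vartheta(\alpha+\beta)$. The assumption $n\ge2$ gives $\vartheta\le3/8$, so $x_0\le3\beta/4$. The assumption $nq\ge(1+\varepsilon)p$ gives $x_0\le q$. Hence $x_0\le\ell$. Using $x_0-\beta+\alpha\le2\vartheta\alpha$, we obtain
$$\sum_{i\le\ell}\min(\alpha,m_i)\ge\int_0^{x_0}\min(\alpha,\beta-x)\,dx\ge\vartheta\alpha(\alpha+\beta)-2\vartheta^2\alpha^2\ge\vartheta\alpha\beta .$$
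The last quantity equals $(1+\varepsilon)r(p-r)$, so $d\ge(1+\varepsilon/2)r(p-r)$.

### A2. The Case $q>2np$

Condition on $X_1$, and assume $\sigma_{\min}(X_1)^2\ge q/u$. Since $X_2$ is independent of $X_1$, the matrix $X_1^TX_2$ is Gaussian with covariance at least $(q/u)I$.

In a basis adapted to $E$, the quantity $\operatorname{cut}(E)$ is the sum of the squared entries of this matrix that have exactly one index in the range of $E$. The number of these entries is
$$d=2n_1n_2r(p-r)\ge\max\{2r(p-r),\ 2n^2pr/9\}.$$
By (F2), the conditional probability that $\operatorname{cut}(E)\le\eta^2\gamma r$ is at most $(Cu\eta^2)^{d/2}\le(C'u\eta)^d$. This completes the proof of (5). ∎

## Appendix B. Constructing the Polynomials

We prove Lemma 8. Let $K=2m$ and $\pi_0(z)=T_K(2z+3)$, where $T_K$ is the Chebyshev polynomial. Then $\pi_0$ takes the values $\pm1$ alternately at $K+1$ points of $[-2,-1]$. On the discs of radius $1/3$ around 1 and 2, we have $1\le|\pi_0|\le C^m$.

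Define $\varphi=0$ on the first disc and $\varphi(z)=\pi_0(z)(e^{-\tau(z-2)}-1)$ on the second, so that $|\varphi|\le\tau C^m$. Let $\varrho$ be the real polynomial of degree below $K$ that interpolates $\varphi$ at 1 and 2, each with multiplicity $m$. With $\omega(z)=(z-1)^m(z-2)^m$, Hermite's formula reads
$$\varrho(z)=\frac1{2\pi i}\oint\frac{\varphi(y)}{y-z}\Big(1-\frac{\omega(z)}{\omega(y)}\Big)dy,$$
where the integral runs over both boundary circles.

We have $|\omega|\ge(2/9)^m$ on these circles and $|\omega|\le12^m$ on $[-2,-1]$. For $w<1/100$, we also have $|\omega|\le(8w)^m$ within distance $4w$ of 1 or 2. There is thus a constant $C_1\ge3$, independent of $w$, such that
$$|\varrho|\le\tau C_1^m\ \text{ on }[-2,-1],\qquad |\varrho-\varphi|\le\tau(C_1w)^m\ \text{ on the two discs of radius }4w .$$

Choose $w=C_1^{-5}$ and $m=\lfloor\log p/(4\log C_1)\rfloor$. Then $2\le K\le\log p$ for large $p$, and
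$$\tau C_1^m\le p^{-1/12}<1,\qquad (C_1w)^m\le C_1^4/p .$$
The polynomial $\pi_1=\pi_0+\varrho$ has the same leading coefficient as $\pi_0$ and alternates in sign at the same $K+1$ points. All its roots therefore lie in $[-2,-1]$.

On the smaller disc around 1, we have $\log(\pi_0/\pi_1)=O(\tau/p)$. On the smaller disc around 2, we have $\log(\pi_0/\pi_1)=\tau(z-2)+O(\tau/p)$. Cauchy's estimates on circles of radius $w$ give the required bounds on $h'$ and $h''$. ∎
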